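# A Gluing-Free Proof of Metricity for IPM-Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Manupriya, Jagarlapudi and Jawanpuria (2022) state that $p$-Wasserstein transport, $p>1$, with marginals penalized by an Integral Probability Metric (IPM), is a metric when the penalty is small. Their proof trims two plans to a common marginal and glues them. We show that no new plan is needed: one of the two given plans, or the zero plan, already yields the triangle inequality. The printed hypothesis on the cost is inconsistent on the diagonal, so we treat both of its natural readings. If the cost is at least $r$ everywhere, the triangle inequality takes two lines and holds on a larger parameter range than stated. If the cost is a metric with nonzero distances at least $r$, we prove metricity for $\lambda\beta\le2^{-1/p}r$, where $\lambda$ is the penalty weight and $\beta$ bounds the test functions. This contains the whole stated range when $p^p\ge2$. A six-point example shows that the statement is false for every choice of constants that our proof does not cover.

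## 1 Introduction

Unbalanced optimal transport (OT) replaces the marginal constraints on a plan by penalties. Suitable versions are known to be metrics when the penalty is total variation (Piccoli & Rossi, 2014, 2016) or the Kullback–Leibler divergence (Liero et al., 2018). Manupriya et al. (2022) consider a general IPM penalty, and their Theorem 3.3, which they identify as their key result, asserts metricity for $p>1$.

Their proof adapts the argument for total variation. It takes the minimum of the two intermediate marginals, disintegrates both plans, and cuts them down to that minimum. One lemma estimates the transport cost saved, another estimates the penalty incurred, and the triangle inequality for $W_p$ joins the pieces. We know of no other proof. The metricity statement in the journal version (Manupriya et al., 2024, Corollary 4.2) concerns $p=1$ and is approached by duality. Golse (2023) avoids gluing for the ordinary Wasserstein distance, also by duality.

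Our proof rests on one observation. When the penalty is small, the transport cost of any plan is at least the penalty for deleting its mass, or at least the penalty between its two marginals. The triangle inequality then follows from that of the IPM. We do not use disintegration, gluing, duality, the existence of optimal plans, or even the triangle inequality for the ground cost.

The statement itself needs a correction. It requires a metric $c$ with $c(x,y)\ge r>0$ for all $x,y$, which is impossible when $x=y$. One may keep the lower bound everywhere, as the original proof does, or keep $c$ a metric and impose the bound only for $x\ne y$. Under the first reading we prove the triangle inequality on the entire stated range. Under the second, **the theorem is false on part of its stated range**, and we prove it for exactly those constants for which it is true.

Section 2 fixes notation and recalls the statement. Section 3 contains the complete proof. Section 4 gives the counterexample, on which Section 3 does not depend, and Section 5 concludes.

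## 2 Preliminaries

Let $\mathcal X$ be a nonempty compact Hausdorff space and $\mathcal R^+(\mathcal X)$ the set of finite nonnegative Radon measures on it. A *plan* is any $\pi\in\mathcal R^+(\mathcal X\times\mathcal X)$, including $0$. Write $\pi_1,\pi_2$ for its marginals, $|\pi|$ for its mass, and $m(\pi)=\pi(\{x\ne y\})$ for the mass that it moves.

### 2.1 Integral Probability Metrics

A set $G$ of measurable functions generates the IPM
$$\gamma_G(s,t)=\sup_{g\in G}\left|\int g\,ds-\int g\,dt\right|.$$

**Assumption 2.1.** $\gamma_G$ is a metric on $\mathcal R^+(\mathcal X)$, and $|g|\le\beta$ for all $g\in G$.

This is in force throughout. Manupriya et al. (2022) secure the first part through compactness and density of $G$. Since $G$ is bounded, density must be understood as density of its span in $\mathcal C(\mathcal X)$.

Fix $\lambda>0$ and put $D=\lambda\gamma_G$ and $b=\lambda\beta$. Every plan satisfies
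$$D(\pi_i,0)\le b|\pi|\quad(i=1,2),\qquad D(\pi_1,\pi_2)\le 2b\,m(\pi).\tag{1}$$
The first bound is immediate. The second is the usual coupling inequality: $g(x)-g(y)$ vanishes on the diagonal and has absolute value at most $2\beta$ elsewhere.

### 2.2 Optimal Transport

Let $p>1$, and let $c\ge0$ be a bounded, symmetric Borel cost. The functional in question is
$$U(s,t)=\inf_\pi\big\{D(s,\pi_1)+T(\pi)+D(\pi_2,t)\big\},\qquad T(\pi)=\Big(|\pi|^{p-1}\int c^p\,d\pi\Big)^{1/p}.\tag{2}$$
This is $U_{G,c,\lambda,p,1}$ in equations (5)–(6) of Manupriya et al. (2022). Their Theorem 3.3 asserts that $U$ is a metric on $\mathcal R^+(\mathcal X)$ if $c$ is a metric, $0<r\le c\le R$, and
$$b\le\frac{r^p}{pR^{p-1}}.\tag{3}$$
Since $r\le R$, condition (3) implies $b\le r/p$.

## 3 Metricity of IPM-regularized OT

Fix $s,v,t\in\mathcal R^+(\mathcal X)$ and arbitrary plans $\pi,\sigma$, and set
$$S=D(s,\pi_1)+T(\pi)+D(\pi_2,v)+D(v,\sigma_1)+T(\sigma)+D(\sigma_2,t).$$
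The infimum of $S$ over $\pi,\sigma$ is $U(s,v)+U(v,t)$. To prove the triangle inequality, it therefore suffices to show that $S\ge U(s,t)$.

### 3.1 Case: $c\ge r$ everywhere

**Theorem 3.1.** *If $c(x,y)\ge r$ for all $x,y$ and $b\le r$, then $U$ satisfies the triangle inequality. In particular, it does so for every $p>1$ when $b$ obeys (3).*

**Proof.** We have $T(\pi)\ge r|\pi|\ge b|\pi|$, and likewise $T(\sigma)\ge b|\sigma|$. By (1),
$$S\ge D(s,\pi_1)+D(\pi_1,0)+D(0,\sigma_2)+D(\sigma_2,t)\ge D(s,0)+D(0,t)\ge U(s,t),\tag{4}$$
where the last step uses the zero plan in (2). $\square$

Under this reading $U$ cannot vanish on the diagonal, because the same estimate gives $U(s,s)\ge D(s,0)>0$ for $s\neq0$. A metric requires the second reading.

### 3.2 Case: $c\ge r$ off the diagonal

**Theorem 3.2.** *Suppose that $c(x,x)=0$ for all $x$, that $c(x,y)\ge r>0$ for $x\ne y$, and that*
$$b\le2^{-1/p}r.\tag{5}$$
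*Then $U$ is a metric on $\mathcal R^+(\mathcal X)$.*

**Proof.** By $r^p\ge2b^p$ and (1), every plan $\rho$ satisfies
$$T(\rho)^p\ge|\rho|^{p-1}r^p\,m(\rho)\ge(b|\rho|)^{p-1}\cdot2b\,m(\rho)\ge(b|\rho|)^{p-1}D(\rho_1,\rho_2).$$
Hence $T(\rho)\ge D(\rho_1,\rho_2)$ or $T(\rho)\ge b|\rho|$. This leaves three cases.

1. If $T(\pi)\ge D(\pi_1,\pi_2)$, the first four terms of $S$ sum to at least $D(s,\sigma_1)$. Using the plan $\sigma$ in (2) gives $U(s,t)\le S$.
2. If $T(\sigma)\ge D(\sigma_1,\sigma_2)$, the last four terms sum to at least $D(\pi_2,t)$. Using the plan $\pi$ gives $U(s,t)\le S$.
3. Otherwise $T(\pi)\ge b|\pi|$ and $T(\sigma)\ge b|\sigma|$, so (4) applies.

This proves the triangle inequality. Transposing plans gives symmetry, and the diagonal plan with marginals $s$ gives $U(s,s)=0$. Finally, $|\rho|\ge m(\rho)$ and $r\ge b$ give $T(\rho)\ge r\,m(\rho)\ge\frac12D(\rho_1,\rho_2)$. Thus $U(s,t)\ge\frac12D(s,t)>0$ for $s\ne t$. $\square$

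**Corollary 3.3.** *Read with $r\le c(x,y)\le R$ for $x\neq y$, Theorem 3.3 of Manupriya et al. (2022) holds on its entire range (3) whenever $p^p\ge2$, that is, for $p\ge1.5596\ldots$*

**Proof.** In this case $b\le r/p\le2^{-1/p}r$. $\square$

For smaller $p$, the range (3) is still contained in (5) as long as $p(R/r)^{p-1}\ge2^{1/p}$.

**Remark 3.4.** If $2b\le r$, then $T(\rho)\ge r\,m(\rho)\ge D(\rho_1,\rho_2)$, so $U\ge D$. Diagonal plans give $U\le D$. Hence, for $p\ge2$, the metric obtained under (3) is simply $\lambda\gamma_G$. Similar collapses have been observed for the Maximum Mean Discrepancy with $p=1$ (Manupriya et al., 2024, Corollary 4.3) and for total variation on finite spaces (Heinemann et al., 2023). Zero and diagonal plans are also standard competitors in unbalanced OT; see, for example, Leblanc et al. (2023). What we add is the dichotomy in the proof of Theorem 3.2 and its use for the triangle inequality.

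## 4 A Synthetic Counterexample

We now show that (5) cannot be relaxed, whatever the value of $R$.

**Theorem 4.1.** *Let $p>1$, $0<r\le R$ and $\lambda,\beta>0$ satisfy $\lambda\beta>2^{-1/p}r$. Then $U$ violates the triangle inequality for some six-point metric space with least nonzero distance $r$ and diameter $R$, and some compact, absolutely convex $G$ that spans $\mathcal C(\mathcal X)$ and has $\max_{g\in G}\|g\|_\infty=\beta$.*

**Setup.** Dividing $c$ and $\lambda$ by $r$ divides $U$ by $r$, so assume $r=1$. On $\mathcal X=\{1,\dots,6\}$, let the first five points be at mutual distance $1$, and let the sixth be at distance $R$ from each of them. The sixth point serves only to attain the diameter.

Put $a=\min\{b,1\}$ and $\tau=2^{1-1/p}$, so that $1<\tau<2a\le2$. Choose $0<\varepsilon<2a-\tau$; in particular $\varepsilon<1$. Define
$$K=\min\big\{2a,\ (2+\varepsilon)^{1-1/p}(1+\varepsilon)^{1/p}\big\}.$$
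Both entries exceed $\tau+\varepsilon$. For the second this is Hölder's inequality, which is strict because $(2,\varepsilon)$ and $(1,\varepsilon)$ are not proportional. Choose $0<\eta<K-\tau-\varepsilon$, and let
$$G=\big\{f/\lambda:\ \|f\|_\infty\le b,\ \ |f(2)+f(3)-\varepsilon f(4)|\le\eta\big\}.$$
This is a compact, absolutely convex neighbourhood of $0$ in $\mathbb R^6$. It is bounded by $\beta$ and contains $\beta\mathbf 1_{\{1\}}$. Take
$$s=\delta_1+\delta_2,\qquad v=\varepsilon\delta_4,\qquad t=\varepsilon\delta_5.$$

**Lemma 4.2.** $U(s,t)\ge K$.

The lemma is proved in Appendix A with two explicit test functions.

**Proof of Theorem 4.1.** The plan $\delta_{(1,3)}+\delta_{(2,2)}$ has first marginal $s$ and transport cost $\tau$. Its second marginal satisfies $D(\delta_2+\delta_3,v)\le\eta$. The plan $\varepsilon\delta_{(4,5)}$ has marginals $v,t$ and transport cost $\varepsilon$. Therefore
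$$U(s,v)+U(v,t)\le\tau+\eta+\varepsilon<K\le U(s,t).\qquad\square$$

**A numerical instance.** The values $p=3/2$, $r=R=\beta=1$ and $\lambda=2/3$ satisfy (3). With $\varepsilon=0.05$ and $\eta=0.001$,
$$U(s,v)+U(v,t)<1.311<1.312<U(s,t).$$
The step of the original proof that fails for a metric cost is its Lemma B.1. That lemma credits a saving of at least $r^p$ in $\int c^p\,d\pi$ to every unit of mass removed from a plan, including mass on the diagonal, where $c=0$.

## 5 Conclusion

For small IPM penalties, the triangle inequality follows by testing three plans that are already at hand. With the cost bounded below everywhere, the zero plan alone covers the range stated by Manupriya et al. (2022). For metric costs, Theorems 3.2 and 4.1 show that the constants $p,r,R,\lambda,\beta$ guarantee metricity if and only if $\lambda\beta\le2^{-1/p}r$. Beyond this threshold, metricity depends on further structure of the IPM or the cost.

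## A Proof of Lemma 4.2

Fix a plan $\rho$ and write $m=m(\rho)$. We first find $A\ge0$ and $B\ge1$ such that
$$T(\rho)\ge A(|\rho|-m)+Bm,\qquad A+(1+\varepsilon)B\ge K.\tag{6}$$
If $m=0$, take $A=0$ and $B=2$. Otherwise put
$$u=(m/|\rho|)^{1/p},\qquad A=(1-1/p)\,u,\qquad B=A+u^{1-p}/p.$$
Since $c\ge1$ off the diagonal, $T(\rho)\ge u|\rho|=A(|\rho|-m)+Bm$. The weighted AM–GM inequality gives
$$xA+y(B-A)\ge(xu)^{1-1/p}(yu^{1-p})^{1/p}=x^{1-1/p}y^{1/p}\qquad(x,y>0).$$
The choice $(x,y)=(1,1)$ yields $B\ge1$, and $(x,y)=(2+\varepsilon,1+\varepsilon)$ yields the second part of (6).

Next set
$$k=\min\{B-a,\ (1-\varepsilon)a\},\qquad \ell=\min\{a,\ A+k+\varepsilon a\},$$
so that $0\le k\le\ell\le a$. Define $f$ and $g$ as follows.

| $x$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $f(x)$ | $a$ | $\ell$ | $-\ell$ | $0$ | $-a$ | $0$ |
| $g(x)$ | $-a$ | $-k-\varepsilon a$ | $k$ | $-a$ | $k$ | $0$ |

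Each $h\in\{f,g\}$ satisfies $\|h\|_\infty\le a\le b$ and $h(2)+h(3)-\varepsilon h(4)=0$. Hence $f/\lambda$ and $g/\lambda$ belong to $G$.

For all $x,y$ we have $f(x)+g(y)\le a+k\le B$, and each column of the table has $f(x)+g(x)\le A$. By (6), it follows that $T(\rho)\ge\int f\,d\rho_1+\int g\,d\rho_2$. Testing the two penalties against $f$ and $g$ respectively, we obtain
$$D(s,\rho_1)+T(\rho)+D(\rho_2,t)\ge\int f\,ds+\int g\,dt=a+\ell+\varepsilon k.$$

If $\ell=a$, the right side is at least $2a\ge K$. Otherwise $\ell=A+k+\varepsilon a<a$. This forces $k<(1-\varepsilon)a$, and so $k=B-a$. The right side then equals $A+(1+\varepsilon)B$, which is at least $K$ by (6). Taking the infimum over $\rho$ proves the lemma. $\square$
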